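# Tiers in Tiebout Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what distribution of school qualities results when many identical districts compete for residents. I use a version of the model of Valenzuela-Stookey (2020) with a continuum of districts, uniformly distributed home qualities, constant returns to school spending, and a fixed outside option. Districts maximize home values plus a linear benefit from schools. Wealth has a CDF $F$ with a smooth positive density $f$ on a bounded interval, and even the poorest household is willing to pay for some schooling. When homes are identical, school quality is continuously distributed. When they differ, districts can bunch in *tiers*, meaning that a positive fraction choose exactly the same quality. If $f$ is log-convex, almost every district is in a tier. If $f$ is log-concave, the equilibrium is unique, and I give its shape in closed form. For every $f$, the share of districts in tiers tends to a positive limit as the differences between homes vanish. The limit is determined by the convex envelope of $f\circ F^{-1}$ and does not depend on the utility function. Finally, for uniform wealth, I construct equilibria under spending caps in which the worst school deteriorates and recovers in turn as more districts are capped.

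&nbsp;

A traditional argument for local control of schools is that it produces variety. Households differ in what they will pay for education, and with enough districts each can find one that suits it (Tiebout, 1956). This suggests that a smooth distribution of wealth, served by many districts, should give rise to a smooth distribution of school quality.

A district, however, attaches a single school to a whole stock of homes. Valenzuela-Stookey (2020), henceforth VS, shows that this matters for policy. Good homes in one district compete with poor homes in a district with better schools, and the resulting externalities create a role for expenditure caps. That analysis starts from an equilibrium profile of spending, but does not describe it. I ask what the profile looks like when districts are numerous and have the same housing stock. Do they spread out, or do they settle on common levels of spending?

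I study this question when home quality is uniform on $[0,h]$, schools have constant returns, the outside option is fixed, and district objectives are linear in home values and school quality. Wealth has a smooth positive density $f$ on a bounded interval, and no district wants to spend zero. Call a school quality a *tier* if a positive mass of districts choose it, and call those districts *bunched*. With identical homes there are no tiers. The main result, Proposition 3, is that as $h\to0$ the bunched share converges, along any selection of equilibria, to

$$\int \check I(F(w))\,dw>0,\qquad\text{where $\check I$ is the convex envelope of } I=f\circ F^{-1}.$$

Two classes of distributions can be treated without taking limits. If $f$ is log-convex, as for a truncated Pareto distribution, almost all districts are bunched (Proposition 1). If $f$ is log-concave, the equilibrium is unique and explicit (Proposition 2). No peer effects, imitation, or indivisibilities are involved.

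The intuition is as follows. A district with school quality $s$ sells the range of location qualities $[s,s+h]$. Its best homes compete with the worst homes of a district at $s+h$, whose best homes compete with the worst homes of a district at $s+2h$, and so on. Where districts are spread continuously they must be locally indifferent, and this ties together the assignment of households along the entire ladder. A smooth spread of districts on the ladder makes the supply of locations increase at its bottom and decrease at its top. This is compatible with market clearing only if the wealth density grows proportionally faster at the bottom than at the top. Continuously spread districts can therefore house a hump in the wealth distribution, and the remaining households must live in tiers.

Ladders also transmit policy over long distances. With uniform wealth, a cap on the richest districts can affect the worst school even when many tiers lie in between, and the effect can have either sign (Proposition 4).

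*Heterogeneous wealth and home quality*

The closest paper is VS, from which I take the preferences, the monotone assignment of households, and the capitalization of taxes. The price equation below is of the kind used in assignment models of housing (Määttänen and Terviö, 2014). Nechyba (1997) and de Bartolome and Ross (2003) study voting in finitely many jurisdictions with heterogeneous homes or locations. Hoyt and Jensen (2001) show that cities may differentiate their schools to soften competition. Kolotilin and Wolitzky (2026) characterize intervals of segregation and mixing in large matching markets, where mixing is driven by peer effects. To my knowledge, this literature has not determined when many identical districts choose exactly the same level of provision, or how many of them do.

*Discrete solutions to continuous problems*

Discrete solutions are familiar in information theory and rational inattention (Smith, 1971; Jung et al., 2019). The arguments there use analyticity, which is not available here. Mathematically, the nearest result I know is in Gatheral, Schied and Slynko (2012): when price impact decays linearly, optimal trading consists of block trades on two interlaced grids. The uniform-wealth case of Proposition 2 has the same pattern, and I do not claim that pattern as new. The results below cover the nonlinear problem created by general wealth distributions and income effects, in which discrete and continuous parts coexist, and identify the limiting size of each part. Taking a convex envelope in quantile space is borrowed from ironing (Myerson, 1981). The telescoping sum used for Proposition 2 is standard in uniform deconvolution (Groeneboom and Jongbloed, 2003).

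Section 1 sets out the model and Section 2 describes the housing market. Section 3 analyzes the choices of districts, and Section 4 concludes. Proofs are in the appendix.

## 1 The model

There is a unit mass of districts. Each has a unit mass of homes, with quality $q$ uniformly distributed on $[0,h]$. A home of quality $q$ in a district with school quality $s\geq0$ has *location quality* $\ell=q+s$.

Each period a generation of households arrives and exactly fills the homes. As in VS, a household buys a home at price $p_1$, pays a tax $\tau$, and sells at price $p_2$ one period later. It can borrow and save at rate $r$, so only the *user cost* $P=p_1+\tau-p_2/(1+r)$ matters. A household with lifetime wealth $w$ obtains

$$\ell+v(w-P),\qquad v(z)=\max\{u(c_1)+u(c_2):c_1+c_2/(1+r)=z\}.$$

I assume that $u$ is twice continuously differentiable on $(0,\infty)$, with $u'>0>u''$ and $u(0+)=-\infty$. The function $v$ inherits these properties. Wealth has CDF $F$ on $[\underline w,\bar w]$, with a strictly positive and twice continuously differentiable density $f$.

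Subsidized housing of location quality zero is available at a fixed cost. Wealth and user costs are measured net of this cost. This departs from VS, where the quality of the outside option moves with the worst location in the market. With a continuum of districts, that convention would allow one negligible district to move every price.

School quality $s$ requires expenditure $\kappa s$, financed by local taxes. A district maximizes $\theta s$ plus the average selling price of its homes, where $0\le\theta<\kappa$. Future prices do not depend on current choices, as in the model of one-period governments in the appendix of VS. Since $p_1=P-\tau+p_2/(1+r)$, the district in effect maximizes its average user cost minus $(\kappa-\theta)s$. I choose units of quality so that $\kappa-\theta=1$, which only rescales $u$. Thus $h$ is the net cost of making up, through schools, the difference between the worst and best homes.

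Finally, I assume that $\underline w>h$ and

$$h+v(\underline w-h)>v(\underline w).\tag{1}$$

In words, the poorest household would buy the first $h$ units of quality at cost. This holds for all small $h$ if $v'(\underline w)<1$.

## 2 Housing market equilibrium

Let $\mu$ be the distribution of school quality and $M$ its CDF. Richer households occupy better locations (VS, Lemma 1). The CDF $G$ of location quality and the wealth $y(\ell)$ of the household at quality $\ell$ are therefore

$$G(\ell)=\frac1h\int_{\ell-h}^{\ell}M(x)\,dx,\qquad y(\ell)=F^{-1}(G(\ell))\in[\underline w,\bar w].\tag{2}$$

The function $y$ is Lipschitz and nondecreasing. Writing $y'$ for its right derivative,

$$h\,f(y(\ell))\,y'(\ell)=M(\ell)-M(\ell-h).\tag{3}$$

In particular, $y$ is strictly increasing on $[s,s+h]$ whenever $s$ is in the support of $\mu$.

User costs are determined by the households' first-order condition and the outside option:

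$$P'(\ell)=\frac1{v'(z(\ell))},\qquad z(\ell)=y(\ell)-P(\ell),\qquad P(0)=0.\tag{4}$$

Along a solution, $v(z(\ell))$ has derivative at least $-1$, so consumption stays positive. Hence (4) has a unique solution on $[0,\infty)$, and $0\le P<\bar w$.

At these prices, the derivative of a type-$w$ household's payoff with respect to $\ell$ has the sign of $w-y(\ell)$. The assignment (2) is therefore optimal for households. Moreover, $P(\ell)$ is the highest bid for quality $\ell$ even when no district supplies it.

## 3 District actions

A single district takes $P$ as given, and its payoff is

$$\Pi(s)=\frac1h\int_s^{s+h}P(\ell)\,d\ell-s.\tag{5}$$

Let $K$ be the set of maximizers of $\Pi$ on $[0,\infty)$. An *equilibrium* is a distribution $\mu$ whose support lies in $K$. The poorest household weakly prefers subsidized housing to quality $h$, so (1) gives $P(h)>h$, that is, $\Pi'(0)>0$. Since also $P<\bar w$, the set $K$ is a compact subset of $(0,\bar w)$.

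The continuum model is the limit of games between strategic districts. In the $N$-district game, each district has a share $1/N$ of the homes and chooses $s\in[0,\bar w]$. Payoffs are given by (5), computed from the empirical distribution $\mu_N$.

**Lemma 1.** *An equilibrium exists. Along any sequence of pure or mixed Nash equilibria of the $N$-district games, the Lévy distance from $\mu_N$ to the set of equilibria tends to zero in probability.*

A tier thus corresponds to a tight cluster in a large finite game. The statements about exact ties below concern the continuum.

Fix an equilibrium, and let $\underline s$ and $\bar s$ be the endpoints of its support. A *gap* is a bounded component $(a,b)$ of $\mathbb R\setminus K$. Define

$$\chi(s)=h\Pi'(s)=P(s+h)-P(s)-h,\qquad\delta(s)=y(s+h)-y(s)-h.$$

Here $\delta(s)$ is the amount by which the range of wealth in a district exceeds $h$. We have $z(s+h)-z(s)=\delta(s)-\chi(s)$. So (4) gives $\chi'=\zeta(\delta-\chi)$, where $\zeta(s)>0$ is the average slope of $1/v'$ between $z(s)$ and $z(s+h)$. With $W(s)=\exp\int_0^s\zeta$,

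$$(W\chi)'=W\zeta\,\delta.\tag{6}$$

The sign of the right side does not depend on preferences. This is why $u$ plays so little role in what follows.

**Lemma 2.** *In any equilibrium:*

*i. $\delta\le0$ on $K$, with equality at every non-isolated point of $K$.*

*ii. $\min K=\underline s$ and $\max K=\bar s$.*

*iii. Every gap $(a,b)$ contains a point at which $\delta>0$, and satisfies $y(b+h)-y(a)\le2h$.*

**Corollary 1.** *In any equilibrium, $\mu$ is a point mass if and only if $\bar w-\underline w\le h$.*

### 3.1 Ladders and gaps

The *ladder* through $s\in K$ is the longest progression $s-ih,\dots,s,\dots,s+jh$ contained in $K$. Its elements are its *rungs*. With $t=y(s)$, let

$$S_-=\sum_{n=-i}^{0}f(t+nh),\qquad S_+=\sum_{n=1}^{j+1}f(t+nh),$$

and let $S_-'$ and $S_+'$ be the same sums with $f'$ in place of $f$. The ladder determines the density of districts that are not bunched.

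**Lemma 3.** *The atomless part of $\mu$ is absolutely continuous. For almost every $s\in K$, we have $y(s+nh)=t+nh$ and $y'(s+nh)=y'(s)$ for $-i\le n\le j+1$, and the density of the atomless part is*

$$y'(s)^2B(s),\qquad\text{where}\quad B(s)=h\,\frac{S_-'S_+-S_-S_+'}{S_-+S_+}.\tag{7}$$

The next lemma restricts where gaps can occur. The restriction is stronger when a long stretch of optimal qualities lies below the gap.

**Lemma 4.** *Let $(a,b)$ be a gap and $k\geq0$ an integer. Suppose that $K$ contains the translate of $[a,\min\{b,a+h\}]$ by $-nh$ for each $n=1,\dots,k$. Then there is $t\in[y(a),y(b)]$, with $\underline w+kh\le t\le\bar w-h$, such that*

$$\frac{f'(t+h)}{f(t+h)}>\frac{\sum_{n=0}^kf'(t-nh)}{\sum_{n=0}^kf(t-nh)}.\tag{8}$$

### 3.2 Log-convex and log-concave wealth

Lemma 3 says that a continuous spread of districts requires $f'/f$ to fall somewhere. Lemma 4, with $k=0$, says that a gap requires it to rise somewhere.

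**Proposition 1.** *If $f$ is log-convex, then in every equilibrium almost all districts are bunched. If $f$ is strictly log-convex, the support of $\mu$ also has Lebesgue measure zero.*

For the next result, set $f=0$ outside $[\underline w,\bar w)$.

**Proposition 2.** *If $f$ is log-concave, the equilibrium is unique. If in addition $\bar w-\underline w>h$, then $K=[\underline s,\bar s]$, and for $t\in[\underline w,\bar w)$ the household with wealth $t$ lives at quality $\underline s+L(t)$, where*

$$L(t)=h\int_{\underline w}^t\sum_{n\in\mathbb Z}f(x+nh)\,dx,\qquad M(\underline s+L(t))=\frac{\sum_{n\le0}f(t+nh)}{\sum_{n\in\mathbb Z}f(t+nh)}.\tag{9}$$

*In that case the tiers are exactly the qualities $\underline s+L(t)$ with $t\in[\underline w,\bar w-h]$ congruent to $\underline w$ or $\bar w$ modulo $h$, and if $f$ is strictly log-concave the support of $\mu$ is all of $[\underline s,\bar s]$.*

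Preferences affect only the level $\underline s$. There are two families of tiers, one anchored by the poorest household and one by the richest, and each runs through the whole market. For example, let wealth be uniform with $\bar w-\underline w=2.5h$. Then the schools lie at $0$, $0.6h$, $h$ and $1.6h$ above $\underline s$, and are chosen by shares $1/3$, $1/6$, $1/6$ and $1/3$ of the districts.

### 3.3 Nearly homogeneous homes

Suppose first that $h=0$ and $v'(\underline w)<1$. Then $G=M$ and $\Pi(s)=P(s)-s$, and zero is not optimal. At a tier, $y$ would jump upward, and by (4) so would $\Pi'$. This cannot happen at a maximum, so no district is bunched.

One might expect few districts to be bunched when $h$ is small. Each tier does become small: by Lemma 2(i), its mass is at most $h\max f$. The total mass of the tiers, however, does not vanish.

Let $I=f\circ F^{-1}$ on $[0,1]$, let $\check I$ be the largest convex function below $I$, and define the *ironed density* $\check f=\check I\circ F$. Give each district the *label* $y(s)$, the wealth of its poorest resident.

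**Proposition 3.** *Assume $v'(\underline w)<1$, and for each small $h>0$ select any equilibrium. For every $t\in[\underline w,\bar w]$, the mass of bunched districts with label at most $t$ converges to $\int_{\underline w}^t\check f$ as $h\to0$. In particular, the bunched share converges to*

$$\beta=\int_{\underline w}^{\bar w}\check f(w)\,dw\ \geq\ (\bar w-\underline w)\min f\ >\ 0.$$

No shape restriction is placed on $f$. Since $I'(F(w))=f'(w)/f(w)$, we have $\beta=1$ if and only if $f$ is log-convex. Log-convexity is therefore necessary, as well as sufficient, for complete bunching at all small $h$.

If $f$ is log-concave, $\check I$ is a straight line and

$$\beta=f(\underline w)(\mathbb Ew-\underline w)+f(\bar w)(\bar w-\mathbb Ew).$$

For a normal distribution truncated two standard deviations on either side of its mean, this is about 23 percent.

The proof has two main parts. Lemma 3 implies that the density of unbunched districts is approximately the excess of $I$ over one of its chords, and hence at most $f-\check f$. Lemma 4 implies that, in the limit, gaps can occur only where $I$ touches $\check I$. Ladders are then long enough for the bound to be attained.

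### 3.4 Expenditure caps

VS argues that capping rich districts allows poor ones to spend more. The formal result there holds the spending of uncapped districts fixed. In the present model, Proposition 2 makes it possible to compute their response.

A *cap* $\hat s$ restricts every district to $[0,\hat s]$, and it *binds* if a positive mass of districts choose $\hat s$ and $\Pi'(\hat s)>0$. Let $z^\circ$ solve $v'(z^\circ)=1$, and let $s^\circ=v(\underline w)-v(z^\circ)$. This is the quality of the worst school when homes are identical.

**Proposition 4.** *Let $F$ be uniform, with $\bar w-\underline w>3h$. For every $w^*\in[\underline w+h,\bar w-2h]$ there is an equilibrium under a binding cap in which the districts at the cap house exactly the households richer than $w^*$. The worst school in this equilibrium has quality $s^\circ$ if $(w^*-\underline w)/h$ is an integer, and strictly lower quality otherwise. The same is true of the uncapped equilibrium, with $\bar w$ in place of $w^*$.*

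A cap changes the identity of the richest household in the uncapped districts, and so moves one family of tiers all the way down. If $(\bar w-\underline w)/h$ is not an integer, some of these equilibria improve the worst school. If it is an integer, none of them do, and all but finitely many make it strictly worse. I do not claim that the equilibrium under a given cap is unique.

### 3.5 Extensions

The formulas above use uniform home quality and constant returns. Complete bunching does not require either to hold exactly. Let home quality have density $\rho$ on $[0,h]$, and let the net cost of school quality be $C(s)$. Then $G$ is the CDF of $s+q$, user costs still solve (4), and

$$\Pi(s)=\int_0^hP(s+q)\rho(q)\,dq-C(s).$$

**Proposition 5.** *Fix $h$, a logarithmic $u$, and $f$ with $(\log f)''>0$ on $[\underline w,\bar w]$. There is $\eta>0$ such that, if $\|\rho-1/h\|_{C^2}\le\eta$ and $\|C'-1\|_{C^3}\le\eta$, then in every equilibrium almost all districts are bunched.*

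Two questions remain open. I have not shown that the number of tiers in Propositions 1 and 5 is finite, rather than countably infinite. I also do not know the analogue of Proposition 3 for other distributions of home quality.

## 4 Conclusion

When each district sells a range of homes, competition among identical districts need not produce a smooth menu of schools. In the model studied here, the extent of bunching is governed by the shape of the wealth distribution, and it remains bounded away from zero as homes become alike. Clusters of districts with the same spending can therefore arise without imitation or regulation. The links that create these clusters also carry the effect of a cap from the top of the market to the bottom, where it may help or harm the worst school.

## A Omitted proofs

**Lemma 1**

*Proof.* Restrict choices to $[0,\bar w]$, which contains $K$ for every $\mu$. By (2), the map $\mu\mapsto y$ is continuous from the weak topology to the sup norm. Since $1/v'$ is increasing, two solutions of (4) satisfy $\|P_1-P_2\|_\infty\le\|y_1-y_2\|_\infty$. Hence the payoff $\Pi_\mu(s)$ is jointly continuous on a compact set.

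The correspondence that sends $\mu$ to the distributions on $\arg\max\Pi_\mu$ has nonempty convex values and a closed graph. It has a fixed point by the Fan–Glicksberg theorem. This is the argument of Mas-Colell (1984).

In the finite games, let $\bar\mu_N$ be the average of the districts' strategies, and pass to a subsequence with $\bar\mu_N\to\mu$. Choices are independent, so $\mu_N\to\mu$ in probability. A deviation moves mass at most $1/N$. Each district's expected payoff from $s$ therefore converges to $\Pi_\mu(s)$, uniformly in $s$ and across districts. Averaging the best-response conditions gives $\int\Pi_\mu\,d\mu=\max\Pi_\mu$, so $\mu$ is an equilibrium. Every subsequence has a further subsequence of this kind, which proves the claim. ∎

**Lemma 2**

*Proof. Part i.* Points of $K$ are interior maxima, so there $\chi=0$ and $\chi'=\zeta\delta\le0$. A non-isolated point of $K$ is a limit of other zeros of $\chi$, so there $\chi'=0$.

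*Part ii.* For $s>\bar s$ we have $y(s+h)=y(\bar s+h)=\bar w$ and $y(s)>y(\bar s)$. Thus $\delta(s)<\delta(\bar s)\le0$, and (6) gives $\chi(s)<0$. For $0\le s<\underline s$ we have $y(s)=y(\underline s)=\underline w$ and $y(s+h)<y(\underline s+h)$. Thus $\delta(s)<0$, and (6) gives $\chi(s)>0$.

*Part iii.* If $\delta\le0$ on $(a,b)$, then $W\chi$ is nonincreasing there and vanishes at both ends. Then $\Pi$ is constant on $[a,b]$, a contradiction.

Since $\mu((a,b))=0$, (3) shows that $y$ is constant on $[a+h,b]$ if this interval is nonempty. In all cases, then, $y(b)\le y(a+h)$. Applying part i at $a$ and at $b$ gives the bound. ∎

**Corollary 1**

*Proof.* If $\mu$ is a point mass, then $\bar w-\underline w-h=\delta(\underline s)\le0$. Conversely, let $\bar w-\underline w\le h$. Then $\delta\le0$ everywhere, so there are no gaps and $K=[\underline s,\bar s]$. If $\underline s<\bar s$, Lemma 2(i) gives $y(\underline s+h)=\underline w+h\geq\bar w$. This contradicts $G(\underline s+h)<1$. ∎

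**Lemma 3**

*Proof.* Let $\nu$ be the sum of Lebesgue measure and all translates, by multiples of $h$, of the atomless part of $\mu$. It is locally finite, atomless, and invariant under translation by $h$.

The function $f\circ y$ is Lipschitz and bounded away from zero. So by (3), $y'$ has bounded variation, and the atomless part of $dy'$ is absolutely continuous with respect to $\nu$. Let $m$, $\omega$ and $\lambda$ be the $\nu$-densities of the atomless part of $\mu$, the atomless part of $dy'$, and Lebesgue measure. We may take $\lambda$ to be $h$-periodic, and $m=0$ off $K$. The product rule applied to (3) gives, $\nu$-almost everywhere,

$$m(x)-m(x-h)=h\left[f'(y(x))\,y'(x)^2\lambda(x)+f(y(x))\,\omega(x)\right].\tag{10}$$

*Claim:* $\delta(s)=\delta'(s)=0$ and $\omega(s+h)=\omega(s)$ for $\nu$-almost every $s\in K$.

Let $K_0$ be the set of condensation points of $K$ at which $\delta'$ is continuous. Then $K\setminus K_0$ is countable, and $K_0$ has no isolated points. Lemma 2(i) gives $\delta=0$ on $K_0$, and hence $\delta'=0$ on $K_0$.

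By the differentiation theorem for measures on the line, for $|d\delta'|$-almost every $x$ the ratio $|d\delta'(J)|/|d\delta'|(J)$ tends to one as closed intervals $J\ni x$ shrink to $x$. But $d\delta'(J)=0$ whenever both endpoints of $J$ are in $K_0$. So $|d\delta'|(K_0)=0$. The atomless part of $d\delta'$ has density $\omega(\cdot+h)-\omega$, and the claim follows.

Discard the exceptional null sets together with their translates by multiples of $h$. For any remaining $s\in K$, the claim shows that $y(s+nh)=t+nh$ for $-i\le n\le j+1$, and that each of $y'$, $\omega$ and $\lambda$ takes a common value at these points. By maximality of the ladder, $m$ vanishes at $s-(i+1)h$ and at $s+(j+1)h$. Summing (10) over $-i\le n\le j+1$, and then over $-i\le n\le0$, gives

$$0=(S_-'+S_+')\,y'^2\lambda+(S_-+S_+)\,\omega,\qquad m(s)=h\left[S_-'\,y'^2\lambda+S_-\,\omega\right].$$

Eliminating $\omega$ yields $m(s)=y'(s)^2B(s)\lambda(s)$. Since $\lambda\,d\nu$ is Lebesgue measure, this proves both absolute continuity and (7). ∎

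**Lemma 4**

*Proof.* Let $F_k(t)=\sum_{n=0}^kF(t-nh)$. For $s\in[a,\min\{b,a+h\}]$, Lemma 2(i) gives $y(s-nh)=y(s)-nh$ for $0\le n\le k$. Therefore

$$F_k(y(s))=\sum_{n=0}^kG(s-nh).$$

The right derivative of this sum is $[M(s)-M(s-(k+1)h)]/h$. It is nonnegative and nonincreasing, because $M$ is constant on $[a,b)$. On any remaining part of $[a,b]$, $y$ is constant. Hence $F_k\circ y$ is concave on $[a,b]$, and $y\geq\underline w+kh$ there. Similarly, $G(s+h)$ is convex on $[a,b]$, since its right derivative is $[M(s+h)-M(s)]/h$.

Suppose that the conclusion fails. Then on $[y(a),y(b)]$ the ratio $f(t+h)/F_k'(t)$ is nonincreasing while $t+h\le\bar w$, and is zero afterwards. So $F(t+h)=\Phi(F_k(t))$ for a concave nondecreasing function $\Phi$. It follows that

$$D(s)=G(s+h)-F(y(s)+h)$$

is convex on $[a,b]$. Since $\delta\le0$ at $a$ and $b$, we have $D\le0$ at both ends, and hence throughout.

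By Lemma 2(iii), however, there is $s\in(a,b)$ with $y(s)+h<y(s+h)\le\bar w$. At this point $D(s)>0$, a contradiction. ∎

**Proposition 1**

*Proof.* The ratio $S_-'/S_-$ is a weighted average of $f'/f$ at points no greater than $t$. The ratio $S_+'/S_+$ is a weighted average at points no smaller than $t+h$. Log-convexity therefore gives $B\le0$, and by Lemma 3 the atomless part of $\mu$ is zero.

Under strict log-convexity $B<0$. Since a density is nonnegative, $y'=0$ almost everywhere on $K$. By (3), $y'(s)>0$ whenever $s$ is a limit from the left of points of the support. This covers all but countably many points of the support, which must therefore be null. ∎

**Proposition 2**

*Proof.* Suppose first that $\bar w-\underline w>h$. Lemma 4 with $k=0$ rules out gaps. By Lemma 2 and Corollary 1, $K=[\underline s,\bar s]$ is a nondegenerate interval on which $\delta=0$.

Fix $\ell\in[\underline s,\bar s+h)$ and let $t=y(\ell)$. At the points $\ell+nh$ that lie in $[\underline s,\bar s+h)$, we have $y=t+nh$ and $y'=y'(\ell)$. At the other points of the progression, both sides of (3) vanish. Summed over all $n$, the right side of (3) telescopes to one, so $y'(\ell)>0$.

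Thus $y$ is strictly increasing on $[\underline s,\bar s+h]$. Since $y(\underline s+h)=\underline w+h$ and $y(\bar s)=\bar w-h$, the relevant $n$ are exactly those with $t+nh\in[\underline w,\bar w)$. Summing (3) over all $n$, and over $n\le0$, gives

$$h\,y'(\ell)\sum_{n\in\mathbb Z}f(t+nh)=1,\qquad h\,y'(\ell)\sum_{n\le0}f(t+nh)=M(\ell).$$

The first equation integrates to $L(y(\ell))=\ell-\underline s$. Dividing the second by the first gives (9).

The ratio in (9) is positive at $\underline w$ and equals one for $t\geq\bar w-h$. On $(\underline w,\bar w-h]$ it jumps exactly when the sum over $n\le0$ gains a term or the sum over $n\geq1$ loses one. These are the points congruent to $\underline w$ and to $\bar w$, respectively, and both kinds of jump are upward. Between jumps, the derivative of the ratio has the sign of $B$, which is positive under strict log-concavity.

It remains to prove uniqueness. By (9), or by Corollary 1 if $\bar w-\underline w\le h$, any two equilibria are translates of each other. Suppose that $\underline s_1<\underline s_2$. Up to $\underline s_i$, the user cost $P_i$ follows the indifference curve of the poorest household, so $P_1(\underline s_1)<P_2(\underline s_2)$. The two functions $x\mapsto P_i(\underline s_i+x)$ solve the same differential equation, so they remain strictly ordered. By (4), the lower one is strictly steeper. Hence $\chi_1(\underline s_1)>\chi_2(\underline s_2)$, although both must be zero. ∎

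**Proposition 3**

*Proof.* Constants in $O(\cdot)$ depend only on $F$. For $\alpha\le t\le\gamma$ with $\alpha<\gamma$, define the chord

$$c_{\alpha,\gamma}(t)=f(\alpha)+\big(f(\gamma)-f(\alpha)\big)\frac{F(t)-F(\alpha)}{F(\gamma)-F(\alpha)}.$$

Then $c_{\alpha,\gamma}\geq\check f$, and the chords are uniformly Lipschitz in $t$.

*Part 1: an upper bound on unbunched districts.* Every district with school quality in $(x-h,x]$ has a home of location quality $x$. By Lemma 2(i), all its residents have wealth within $h$ of $y(x)$. Hence $M(x)-M(x-h)\le2h\max f$. It follows that $y'=O(1)$, and that $M(x)$ and $M(x-h)$ both equal $G(x)+O(h)$.

Take $s$ as in Lemma 3, and put $\alpha=t-ih$, $\gamma=t+(j+1)h$ and $S=S_-+S_+$. Comparing sums with integrals,

$$hS_-=F(t)-F(\alpha)+O(h),\qquad hS_-'=f(t)-f(\alpha)+O(h).$$

The same estimates hold for $S$ and $S'=S_-'+S_+'$, with $\gamma$ in place of $t$. The ratio $\sigma=S'/S$ is bounded, so

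$$\sigma\big(F(\gamma)-F(\alpha)\big)=f(\gamma)-f(\alpha)+O(h).$$

Since $B=hS_-'-\sigma hS_-$, we obtain $B=f(t)-c_{\alpha,\gamma}(t)+O(h)$.

Summing (3) over the points $s+nh$ with $-i\le n\le j+1$ gives $y'(s)\,hS=F(\gamma)-F(\alpha)+O(h)$. Thus $(y'(s)-1)hS=O(h)$. As $B=O(hS)$, it follows that $(y'(s)-1)B=O(h)$.

By Lemma 3 and the change of variables $t=y(s)$, the labels of unbunched districts have a density $\phi_h$. It vanishes off $y(K)$. Because $y$ maps null sets to null sets, for almost every $t\in y(K)$ we have

$$\phi_h(t)=y'(s)B(s)=f(t)-c_{\alpha,\gamma}(t)+O(h).\tag{11}$$

In particular, almost everywhere,

$$0\le\phi_h\le f-\check f+O(h).\tag{12}$$

All rungs of a ladder share the same $\alpha$ and $\gamma$. For almost every $s$, we have $y'B\geq0$ at each rung, and the labels of the rungs are $\alpha,\alpha+h,\dots,\gamma-h$. So (11) and the Lipschitz bound also give

$$c_{\alpha,\gamma}\le f+O(h)\quad\text{on }[\alpha,\gamma].\tag{13}$$

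*Part 2: the location of gaps.* Let $Z_h$ be the closure of the set of labels $y(a)$, where $(a,b)$ ranges over gaps. From any sequence $h\to0$, pass to a subsequence along which either $Z_h$ converges to a set $Z$ in the Hausdorff metric, or $Z_h$ is always empty. In the second case put $Z=\emptyset$. Write $\psi=f'/f$.

*Claim 1:* if a compact interval $J\subset(\underline w,\bar w)$ is disjoint from $Z$, then for small $h$ every $s$ with $y(s)\in J$ belongs to $K$.

Such an $s$ lies in $[\underline s,\bar s]$, because $y(\underline s)=\underline w$ and $y(\bar s)\geq\bar w-h$. If it were in a gap, Lemma 2(iii) would put a point of $Z_h$ within $2h$ of $J$.

*Claim 2:* $\psi'\geq0$ on $Z$.

Lemma 4 with $k=0$ and the mean value theorem give a point with $\psi'>0$ within $3h$ of each label $y(a)$. The claim follows from continuity of $\psi'$.

*Claim 3:* if $t^*\in Z$ and no point of $Z$ lies strictly between $t$ and $t^*$, then

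$$f(t)-f(t^*)\geq\psi(t^*)\big(F(t)-F(t^*)\big).\tag{14}$$

Consider $t<t^*$. By continuity we may assume that $t>\underline w$ and $t\notin Z$. Choose $s_h$ with $y(s_h)=t$. By Claim 1, $s_h\in K$ for small $h$. Let $a_h$ be the right endpoint of the component of $K$ containing $s_h$. There are gaps with labels tending to $t^*$, and these lie to the right of $s_h$. So $a_h<\bar s$ and $\limsup y(a_h)\le t^*$.

Either $a_h$ is the left endpoint of a gap, or there are gaps inside $[a_h,a_h+h]$. In both cases there is a gap $(a,b)$ with $a\geq a_h$ and $\min\{b,a+h\}\le a_h+h$. Its label satisfies $t\le y(a)\le y(a_h)+h$. Since $Z\cap[t,t^*]=\{t^*\}$, it follows that $y(a)\to t^*$, and then $y(b)\to t^*$ as well.

Take $k=\lfloor(a-s_h)/h\rfloor$. The translates required by Lemma 4 lie in $[s_h,a_h]\subset K$. Moreover $y(a)-kh=y(a-kh)\in[t,t+h]$. After multiplication by $h$, the two sums in (8) are therefore Riemann sums converging to $f(t^*)-f(t)$ and $F(t^*)-F(t)$. Hence

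$$\psi(t^*)\geq\frac{f(t^*)-f(t)}{F(t^*)-F(t)},$$

which is (14).

This argument, including Lemma 4, uses only (2), Lemma 2, and the fact that $K$ is a compact set containing the support of $\mu$. These properties are preserved by the reflection $s\mapsto-h-s$, $\ell\mapsto-\ell$, $w\mapsto-w$. By Lemma 2(iii), the reflection sends $Z$ to $-Z$. This proves (14) for $t>t^*$.

*Claim 4:* $f=\check f$ on $Z$.

Let $(t_1,t_2)$ be a component of the complement of $Z$ with both endpoints in $Z$. Applying (14) at each endpoint gives $\psi(t_1)\le\psi(t_2)$. Together with Claim 2, this shows that the integral of $\psi'$ between any two points of $Z$ is nonnegative. So $\psi$ is nondecreasing on $Z$.

Now let $t^*\in Z$ and take any $t>t^*$. Split $f(t)-f(t^*)=\int_{t^*}^t\psi\,dF$ into the integral over $Z$ and the integrals over the components of $[t^*,t]\setminus Z$. On $Z$, the integrand is at least $\psi(t^*)$. On a component with left endpoint $t_1$, its average under $dF$ is at least $\psi(t_1)\geq\psi(t^*)$, by Claim 3. Thus (14) holds for every $t>t^*$, and by symmetry for every $t<t^*$. This says that the tangent to $I$ at $F(t^*)$ lies below $I$ on $[0,1]$. Hence $f(t^*)=\check f(t^*)$.

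*Part 3: the bound is attained.* Let $(t_1,t_2)$ be a component of $\{f>\check f\}$. On this interval $\check f=c_{t_1,t_2}$, and by Claim 4 it is disjoint from $Z$. Fix a small $\varepsilon>0$. By Claim 1, for small $h$ every quality with label in $[t_1+\varepsilon/2,t_2-\varepsilon/2]$ belongs to $K$.

Since $y'=O(1)$, a ladder through a label $t\in[t_1+\varepsilon,t_2-\varepsilon]$ then has $\alpha\le t_1+\varepsilon$ and $\gamma\geq t_2-\varepsilon$. Chords are affine in $F(t)$, so (13) gives $c_{\alpha,\gamma}(t)\le c_{t_1+\varepsilon,t_2-\varepsilon}(t)+O(h)$. By (11), for almost every such $t$,

$$\phi_h(t)\geq f(t)-c_{t_1+\varepsilon,\,t_2-\varepsilon}(t)-O(h).$$

Let $h\to0$ and then $\varepsilon\to0$. With (12), this shows that $\phi_h\to f-\check f$ almost everywhere along the subsequence, and hence in $L^1$. The original sequence was arbitrary, so $L^1$ convergence holds as $h\to0$.

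Finally, by Lemma 2(i), the mass of all districts with label at most $t$ lies between $F(t)$ and $F(t+h)$. Subtracting $\int_{\underline w}^t\phi_h$ gives the stated limit. The lower bound on $\beta$ holds because the constant $\min f$ is a convex function below $I$. ∎

**Proposition 4**

*Proof.* Let $d=(w^*-\underline w)/h\geq1$. Let $\mu^*$ be the uncapped equilibrium for wealth uniform on $[\underline w,w^*]$, and let $\underline s$ and $s^*$ be its worst and best schools. In that equilibrium $\chi=\delta=0$ at both points. By (9), $y'$ takes only the values $d/\lceil d\rceil$ and $d/\lfloor d\rfloor$ on $[\underline s,s^*+h)$, and on $[\underline s,\underline s+h)$ it takes them in that order. When $d=1$, these facts follow from Corollary 1.

*Part 1: construction.* For $\hat s\geq s^*+h$, distribute a mass $F(w^*)$ of districts according to $\mu^*$, and put the rest at $\hat s$. On $[0,\hat s]$, the functions $y$ and $P$ are those of the truncated economy. So $\Pi$ agrees on $[0,s^*]$ with its counterpart there. Because $F$ is uniform and no district lies in $(s^*,\hat s)$, (3) shows that $\delta$ is convex on $[s^*,\hat s]$.

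If $\hat s=s^*+h$, then

$$y'(s^*+h)=\frac{\bar w-w^*}{h}\geq2>y'(s^*).$$

So $\delta>0$ on $(s^*,\hat s]$, and (6) gives $\Pi(\hat s)>\Pi(s^*)$. The payoff at the cap is continuous in $\hat s$ and tends to $-\infty$. We can therefore choose $\hat s>s^*+h$ with $\Pi(\hat s)=\Pi(s^*)$.

For this cap, $\delta$ is convex, vanishes at $s^*$, and is negative just above $s^*$. By (6), $\chi$ is initially negative and changes sign at most once. It must change sign, since $\Pi(\hat s)=\Pi(s^*)$. Thus no intermediate quality is better than the endpoints, and $\chi(\hat s)>0$. This is the required equilibrium.

*Part 2: the worst school.* The poorest household is indifferent between its home and subsidized housing, so $\underline s=v(\underline w)-v(z(\underline s))$. Since $\chi(\underline s)=\delta(\underline s)=0$, we have $z(\underline s+h)=z(\underline s)$. On each interval where $y'$ is constant, $z$ solves the autonomous equation $z'=y'-1/v'(z)$. It is therefore constant or strictly monotone there.

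If $d$ is an integer, then $y'=1$ throughout $[\underline s,\underline s+h)$. So $z\equiv z^\circ$ on this interval, and $\underline s=s^\circ$.

Otherwise $y'<1$ on a first interval and $y'>1$ on a second. Suppose that $z(\underline s)\le z^\circ$. Then $z'>0$ just below $\underline s+h$. So $z$ increases on the second interval, and must decrease on the first. Thus $z<z^\circ$ and $P'<1$ on $(\underline s,\underline s+h)$, contradicting $\chi(\underline s)=0$. Hence $z(\underline s)>z^\circ$ and $\underline s<s^\circ$.

Part 2 applies equally to the uncapped economy, with $w^*=\bar w$. ∎

**Proposition 5**

*Proof.* Up to a constant, $v=A\log$ for some $A>0$, so (4) reads $P+AP'=y$. Constants in $O(\cdot)$ now depend on $h$, $A$ and $F$. The density of $G$ is at most $\max\rho$, so $y'=O(1)$. Integration by parts gives the counterpart of (3):

$$f(y(x))\,y'(x)=\rho(0)M(x)-\rho(h)M(x-h)+\int_0^h\rho'(q)M(x-q)\,dq.$$

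The last term has Lipschitz constant $O(\eta)$. With $\nu$, $m$, $\omega$ and $\lambda$ as in the proof of Lemma 3, we obtain

$$\rho(0)m(x)-\rho(h)m(x-h)=\left[f'(y(x))\,y'(x)^2+O(\eta)\right]\lambda(x)+f(y(x))\,\omega(x).\tag{15}$$

Next let

$$\Delta(s)=\Pi(s)+A\Pi'(s)=\int_0^hy(s+q)\rho(q)\,dq-C(s)-AC'(s).$$

Integrating by parts again,

$$\Delta'(s)=\frac{\delta(s)}h+O(\eta),\qquad\Delta''(s)=\rho(h)y'(s+h)-\rho(0)y'(s)+R(s),$$

where the sup norm and the Lipschitz constant of $R$ are $O(\eta)$. The function $\Delta$ is constant on $K\setminus\{0\}$. The argument for the claim in Lemma 3 shows that $\Delta'$ and $\Delta''$ vanish $\nu$-almost everywhere on $K$, and that the atomless part of $d\Delta''$ vanishes on $K$.

Suppose that $\mu$ has a nonzero atomless part. The set $K$ is bounded, since $P$ is bounded and $C'\geq1-\eta>0$. Avoiding null sets, we can therefore choose a progression $x_n=x_0+nh$ and an integer $k\geq1$ such that $m>0$ at $x_0,\dots,x_{k-1}$ and $m=0$ at $x_{-1}$ and $x_k$. Put $\xi=\rho(0)/\rho(h)=1+O(\eta)$. For $0\le n<k$, the preceding paragraph gives

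$$y(x_{n+1})=y(x_n)+h+O(\eta),\qquad y'(x_{n+1})=y'(x_n)+O(\eta),\qquad\omega(x_{n+1})=\xi\,\omega(x_n)+O(\eta)\lambda.$$

For small $\eta$, the first relation bounds $k$ independently of $\eta$ and of the equilibrium. The left side of (15) is strictly positive at $x_0$ and strictly negative at $x_k$. Combining these two inequalities with $\omega(x_k)=\xi^k\omega(x_0)+O(\eta)\lambda$ yields

$$\Big\{\big[\psi(y(x_k))-\psi(y(x_0))\big]\,y'(x_0)^2+O(\eta)\Big\}\,\lambda<0,\tag{16}$$

where $\psi=f'/f$. The term in square brackets is at least $(h/2)\min\psi'>0$. Moreover,

$$\frac h2\min f\le G(x_1)-G(x_0)\le\mu((x_0-h,x_1])\le\frac{\max f}{\min\rho}\big(y'(x_0)+y'(x_1)\big).$$

Since $y'(x_1)=y'(x_0)+O(\eta)$, this bounds $y'(x_0)$ away from zero. For small $\eta$ the expression in braces in (16) is therefore positive. As $\lambda\geq0$, this is a contradiction. ∎
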